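\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{One-signed columns of the quotient-difference scheme: a converse of Rutishauser's theorem for real power series, and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pole detection with the quotient-difference ({\tt qd}) algorithm rests on Rutishauser's theorem, which assumes that the pole is there. We prove a converse that needs only the signs of one column. Let $f$ be a real power series with positive radius of convergence, and let $R$ be the radius of the largest disk $|z|<R$ in which $f$ is meromorphic with fewer than $m$ poles. If $R$ is finite and the $m$-th $q$-column is eventually positive (negative), then $R$ (respectively $-R$) is a singular point of $f$. Moreover, $1/R$ lies between the lower and upper limits of the absolute values of the column. In particular, whenever a column tends to a limit $q\neq0$, the point $1/q$ is singular. Nothing is assumed about the other columns or about the number and type of the singularities. For $m=1$ these are Pringsheim's theorem for positive coefficients and the real case of Fabry's ratio theorem. A positive column also forces a row of the Pad\'e table to converge, eventually monotonically, at every point of $(0,R)$ other than a pole. For complex coefficients the sign theorem is false when $m=2$.
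\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Rutishauser's quotient-difference ({\tt qd}) algorithm \cite{Rut} turns the Taylor coefficients of a function $f$ into a table of numbers $q_m^{(n)}$, $e_m^{(n)}$ (see \cite{GP} for its history). Its use for locating poles and zeros is based on a direct theorem: if the table exists, $f$ is meromorphic in a disk, and its $m$-th pole $z_m$ there is simple and is the only pole of that modulus, then $q_m^{(n)}\to1/z_m$ as $n\to\infty$ \cite{Hen}. Du, Barrio, Jiang and Cheng \cite{DBJC} analyzed the rounding errors of the algorithm, gave a compensated version that delivers many more accurate entries, and applied it to these two problems.

In practice, however, the theorem is read backwards. The singularities of $f$ are unknown, a column is seen to settle, and the reciprocal of its value is reported as a singular point. Accurate arithmetic ensures that the numbers observed are entries of the table. It does not ensure that they point to a singularity.

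For the first column, $q_1^{(n)}=c_{n+1}/c_n$, the backward reading is justified by two classical theorems. If the column is positive and the radius of convergence is finite and positive, then that radius is a singular point (Pringsheim \cite{Pri}). If the column tends to $q\ne0$, then $1/q$ is a singular point (Fabry \cite{Fab}). For later columns the situation is different. Hadamard's formulas \cite{Had} give the radii of meromorphy, but no directions (see \cite{Bea} for a recent variant based on singular values). The inverse theory of the rows of the Pad\'e table starts from convergent poles of the approximants. Gonchar \cite{Gon} characterized the poles of $f$ by convergence at a geometric rate. Suetin \cite{Sue}, after work with Vavilov and Prokhorov \cite{VPS}, proved that if all the poles of a row have finite nonzero limits, then all these limits are singular points; see \cite{Bus,LZ} for extensions. Suetin's theorem applies when the first $m$ columns all have nonzero limits. We know of no earlier theorem that locates a singularity of a general series from a single column with $m\ge2$.

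In this paper we show that, for real series with positive radius of convergence, both classical theorems hold in every column. Let $R$ be the radius of the largest disk centered at the origin in which $f$ is meromorphic with at most $m-1$ poles. The main result, Theorem~\ref{th:main}, states that if $R<\infty$ and $q_m^{(n)}>0$ for all large $n$, then $z=R$ is a singular point of $f$, and
\[
\liminf_{n\to\infty}q_m^{(n)}\le\frac1R\le\limsup_{n\to\infty}q_m^{(n)} .
\]
A negative column locates $-R$ in the same way. Hence a column of a real series never converges to a false nonzero value, and the oscillation of a one-signed column bounds the error made in reading a singularity from it. The theorem covers poles of equal modulus, branch points and natural boundaries. It applies in cases where no pole of the two adjacent Pad\'e rows converges. An example with complex coefficients shows that the reality assumption cannot be dropped from the sign theorem.

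The proof has two parts. First, we observe that one positive column makes the denominators along a row of the Pad\'e table a Sturm sequence. Their degree is fixed, so they change sign only finitely often at each positive point, and the approximants are eventually monotone there. Second, we show that suitably normalized remainders stay bounded near a regular point of the circle $|z|=R$. These two facts are incompatible at $z=R$. The second part is a nonlinear version of an estimate of Agmon \cite{Agm}, whose method was brought to Pad\'e rows in \cite{VPS,Sue}. Here the denominators need not converge, and we use an induction over scales in the spirit of Levinson's $\log\log$ theorem \cite{Lev}. All the proofs are self-contained.

Section~\ref{sec:pre} fixes the notation and collects two estimates for polynomials. Section~\ref{sec:rad} relates the size of a column to $R$, and Section~\ref{sec:sign} analyzes the signs. Section~\ref{sec:main} treats regular boundary points and proves the main theorem. Section~\ref{sec:app} contains the applications and the examples.

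\section{Preliminaries}\label{sec:pre}

We recall the {\tt qd} scheme (Subsection~\ref{sub:qd}), attach a row of the Pad\'e table to one of its columns (Subsection~\ref{sub:pade}), and bound normalized polynomials from below (Subsection~\ref{sub:pol}).

\subsection{The quotient-difference scheme}\label{sub:qd}

Let $f(z)=\sum_{n\ge0}c_nz^n$ have a positive radius of convergence. Put
\[
H_0^{(n)}=1,\qquad H_k^{(n)}=\det\big(c_{n+i+j}\big)_{i,j=0}^{k-1}.
\]
The {\tt qd} algorithm starts from $e_0^{(n)}=0$, $q_1^{(n)}=c_{n+1}/c_n$ and applies the rules
\[
e_m^{(n)}=q_m^{(n+1)}-q_m^{(n)}+e_{m-1}^{(n+1)},\qquad
q_{m+1}^{(n)}=q_m^{(n+1)}e_m^{(n+1)}/e_m^{(n)} .
\]
When no division by zero occurs, it produces \cite{Hen}
\begin{equation}\label{eq:q}
q_m^{(n)}=\frac{H_m^{(n+1)}H_{m-1}^{(n)}}{H_m^{(n)}H_{m-1}^{(n+1)}} .
\end{equation}
We take \eqref{eq:q} as the definition, and say that \emph{column $m$ exists} if $H_{m-1}^{(n)}H_m^{(n)}\ne0$ for all large $n$. The other columns need not exist.

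\begin{definition}
The radius $R_k\in(0,\infty]$ is the largest $r$ such that $f$ extends to a meromorphic function in $|z|<r$ with at most $k$ poles, counted with multiplicity. If $R_k<\infty$, a point of the circle $|z|=R_k$ is \emph{regular} if this extension continues holomorphically to a disk around that point, and \emph{singular} otherwise.
\end{definition}

From now on $m\ge1$ is fixed, column $m$ exists, and
\[
d=m-1,\qquad R=R_d .
\]
The coefficients may be complex unless $f$ is said to be real.

\subsection{Basic notations}\label{sub:pade}

A polynomial is called \emph{normalized} if its degree is at most $d$ and the absolute values of its coefficients add up to $1$. We write $[\varphi]_k$ for the $k$-th Taylor coefficient of $\varphi$. Choose $n_0\ge2d+1$ so that
\[
h_n=H_{d+1}^{(n-2d)}/H_d^{(n-2d)}
\]
is defined and nonzero for $n\ge n_0$. Then
\begin{equation}\label{eq:ratio}
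q_m^{(n-2d)}=h_{n+1}/h_n .
\end{equation}

For $n\ge n_0$ there is a unique normalized polynomial $Q_n$ with $Q_n(0)>0$ and $[Q_nf]_k=0$ for $n-d\le k<n$, because the determinant of this linear system is $\pm H_d^{(n-2d)}$. The Schur complement formula gives $[Q_nf]_n=h_nQ_n(0)$. Thus
\begin{equation}\label{eq:pade}
Q_nf-P_n=z^nE_n,\qquad \deg P_n\le n-d-1,\qquad E_n(0)=h_nQ_n(0),
\end{equation}
where $P_n$ is a polynomial and $E_n$ is a power series. The functions $\pi_n=P_n/Q_n$ are the Pad\'e approximants of row $d$.

The polynomial $Q_nP_{n+1}-Q_{n+1}P_n$ has degree at most $n$ and equals $z^n(Q_{n+1}E_n-zQ_nE_{n+1})$. Therefore
\begin{equation}\label{eq:bez}
Q_nP_{n+1}-Q_{n+1}P_n=A_nz^n,\qquad Q_{n+1}E_n-zQ_nE_{n+1}=A_n,
\end{equation}
with the nonzero constant
\begin{equation}\label{eq:A}
A_n=Q_{n+1}(0)E_n(0)=h_nQ_n(0)Q_{n+1}(0).
\end{equation}
In particular,
\begin{equation}\label{eq:tel}
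\pi_{n+1}(z)-\pi_n(z)=\frac{A_nz^n}{Q_n(z)Q_{n+1}(z)} .
\end{equation}

Finally, $\Omega$ is the polynomial with $\Omega(0)=1$ whose zeros are the poles of $f$ in $|z|<R$, with their multiplicities. So $\deg\Omega\le d$, and $g=\Omega f$ is holomorphic in $|z|<R$. The letter $C$ denotes positive constants that do not depend on $n$.

\subsection{Estimates for normalized polynomials}\label{sub:pol}

A normalized polynomial satisfies $|T(z)|\le\max(1,|z|)^d$. The following lower bounds, of Cartan type, are standard.

\begin{lemma}\label{le:pol}
Let $b\ge1$. There is $\gamma=\gamma(d,b)>0$ such that, for $0<s\le1$:
\begin{itemize}
\item[(a)] If $T_0,T_1,\dots$ are normalized and $I\subset(0,b]$ is an interval of length $s$, then there is $r\in I$ with $|T_k(z)|\ge\gamma s^d(k+1)^{-2d}$ for $|z|=r$ and all $k$.
\item[(b)] If $T$ is normalized and $\varphi$ is holomorphic on a disk $D=\{|z-z_0|\le s\}$ contained in $|z|\le b$, then $|\varphi(z_0)|\le\gamma^{-1}s^{-d}\max_D|T\varphi|$.
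\end{itemize}
\end{lemma}

\begin{proof}
Write $T=a\prod(z-\zeta_i)$, so that $1\le|a|\prod(1+|\zeta_i|)$. Suppose that $|z|\le b$ and $|z-\zeta_i|\ge\tau$ for all $i$, where $0<\tau\le1$. Then $1+|\zeta_i|\le(2+b)|z-\zeta_i|/\tau$, and so
\begin{equation}\label{eq:low}
|T(z)|\ge\big(\tau/(2+b)\big)^d .
\end{equation}
For (a), remove from $I$ the points within $s/(4(d+1)(k+1)^2)$ of the modulus of a zero of $T_k$, for every $k$. The total length removed is less than $s\pi^2/12<s$. Apply \eqref{eq:low} with any remaining $r$.

For (b), divide $D$ into $d+1$ open concentric rings of equal width. One of them contains no zero of $T$. Apply \eqref{eq:low} on its middle circle, with $\tau=s/(2d+2)$, and use the maximum principle.
\end{proof}

\section{Size of a column and the radius of meromorphy}\label{sec:rad}

We first estimate the remainders inside the disk $|z|<R$, and then deduce the enclosure of $1/R$. Formula \eqref{eq:gon} below is known from the theory of Pad\'e rows \cite{Gon}; its short proof is included.

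\begin{lemma}\label{le:tail}
For $0<r<R$ we have $|[Q_ng]_k|\le Cr^{-k}$ for all $n\ge n_0$ and $k\ge0$, and
\begin{equation}\label{eq:split}
\Omega P_n=\sum_{k<n}[Q_ng]_kz^k,\qquad \Omega E_n=\sum_{j\ge0}[Q_ng]_{n+j}z^j .
\end{equation}
Hence, for $r'<r$,
\begin{equation}\label{eq:tail}
|\Omega E_n|\le Cr^{-n}\qquad\text{on } |z|\le r' .
\end{equation}
Moreover,
\begin{equation}\label{eq:gon}
\limsup_{n\to\infty}|A_n|^{1/n}=1/R .
\end{equation}
\end{lemma}

\begin{proof}
The coefficient bound is Cauchy's inequality. Since $\deg\Omega P_n<n$ and $Q_ng-\Omega P_n=z^n\Omega E_n$, we get \eqref{eq:split} and then \eqref{eq:tail}. By \eqref{eq:A}, $|A_n|\le|E_n(0)|\le Cr^{-n}$, which proves ``$\le$'' in \eqref{eq:gon}.

Suppose that the inequality is strict. Then $R<\infty$, and there are $R<r_1<r_2\le r_1+1$ with $\sum n^{4d}|A_n|r_2^n<\infty$. Lemma~\ref{le:pol}(a) gives a circle $|z|=r\in[r_1,r_2]$ on which $|Q_n|\ge C^{-1}n^{-2d}$ for all $n\ge n_0$. By \eqref{eq:tel}, the functions $\pi_n$, and hence the polynomials $P_n$, are uniformly bounded on it. Along a subsequence, $Q_n\to Q\not\equiv0$ and $P_n\to P$ locally uniformly in $|z|<r$. By \eqref{eq:pade}, $Qf=P$ as power series. So $f$ is meromorphic in $|z|<r$ with at most $d$ poles, which contradicts $r>R$.
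\end{proof}

For infinitely many indices, the whole remainder is controlled by $A_n$.

\begin{lemma}\label{le:peak}
Let $0<r_0<R$. There is a constant $C$ such that, for infinitely many $n$,
\[
|\Omega E_n|+|\Omega E_{n+1}|\le C|A_n|\qquad\text{on } |z|\le r_0 .
\]
\end{lemma}

\begin{proof}
Take $r_0<r_1<\rho<R$ with $r_1\le r_0+1$. Since $A_n\rho^n\to0$, there are infinitely many $n$ with $|A_{n+j}|\le|A_n|\rho^{-j}$ for all $j\ge0$. Fix such an $n$. Lemma~\ref{le:pol}(a) gives a circle $|z|=r\in[r_0,r_1]$ on which $|Q_{n+j}|\ge C^{-1}(j+1)^{-2d}$ for all $j\ge0$, with $C$ independent of $n$. On this circle $g-\Omega\pi_k=z^k\Omega E_k/Q_k\to0$ as $k\to\infty$, by \eqref{eq:tail}. Summing \eqref{eq:tel}, we obtain for $l=0,1$
\[
\Omega E_{n+l}=\Omega Q_{n+l}\sum_{j\ge l}\frac{A_{n+j}z^{j-l}}{Q_{n+j}Q_{n+j+1}} .
\]
The right-hand side is at most $C|A_n|\sum_j(j+2)^{4d}(r_1/\rho)^j$ in modulus. The maximum principle finishes the proof.
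\end{proof}

\begin{theorem}\label{th:rad}
If $f$ has a positive radius of convergence and column $m$ exists, then
\[
\liminf|q_m^{(n)}|\le\liminf|h_n|^{1/n}\le\frac1R\le\limsup|h_n|^{1/n}\le\limsup|q_m^{(n)}| .
\]
\end{theorem}

\begin{proof}
The outer inequalities follow from \eqref{eq:ratio}. By \eqref{eq:A} we have $|A_n|\le|h_n|$, so \eqref{eq:gon} gives the third one. For the indices of Lemma~\ref{le:peak}, $|E_n(0)|\le C|A_n|$, and therefore $Q_{n+1}(0)\ge1/C$ by \eqref{eq:A}. Then
\[
|h_{n+1}|=|E_{n+1}(0)|/Q_{n+1}(0)\le C^2|A_n| ,
\]
and \eqref{eq:gon} gives the second inequality.
\end{proof}

When $m=1$ or $R_{m-2}<\infty$, Theorem~\ref{th:rad} also follows from Hadamard's formulas \cite{Had}. It concerns only moduli. The direction of the singularity comes from the next two sections.

\section{Sign analysis of a positive column}\label{sec:sign}

In this section $f$ is real and $q_m^{(n)}>0$ for all large $n$. After increasing $n_0$, the numbers $h_n$ and $A_n$, $n\ge n_0$, all have the same sign, by \eqref{eq:ratio} and \eqref{eq:A}. We apply Sturm's argument to the denominators along the row.

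\begin{lemma}\label{le:sturm}
For every $x>0$, the sequence $(Q_n(x))_{n\ge n_0}$ has at most $2d$ sign changes, and $Q_n(x)Q_{n+1}(x)>0$ for all large $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:bez}, two consecutive denominators cannot vanish at the same point $x>0$. If $Q_n(x)=0$ with $n>n_0$, then \eqref{eq:bez}, used for $n-1$ and for $n$, gives
\[
Q_{n-1}(x)P_n(x)=A_{n-1}x^{n-1},\qquad -Q_{n+1}(x)P_n(x)=A_nx^n .
\]
Multiplying these identities, we find that
\begin{equation}\label{eq:sturm}
Q_n(x)=0\quad\Longrightarrow\quad Q_{n-1}(x)Q_{n+1}(x)<0 .
\end{equation}

Fix $N>n_0$. Let $V(x)$ be the number of sign changes in $Q_{n_0}(x),\dots,Q_N(x)$, with the zeros deleted. Since $Q_n(0)>0$, we have $V(x)=0$ for small $x>0$. Also, $V$ is constant between consecutive positive zeros of $Q_{n_0}\cdots Q_N$.

For $y>0$, let $k(y)\in\{0,1,2\}$ be the number of the two end terms $Q_{n_0}$, $Q_N$ that vanish at $y$. By \eqref{eq:sturm}, an interior term that vanishes at $y$ accounts, with its two neighbors, for exactly one sign change at all points near $y$. Consequently,
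\[
V(y)\le V(x)\le V(y)+k(y)\qquad\text{for $x$ near $y$.}
\]
It follows that $V(x)\le\sum_{y>0}k(y)\le2d$ for all $x>0$. This bound does not depend on $N$.

Finally, if $n>n_0$ and $Q_n(x)Q_{n+1}(x)\le0$, then \eqref{eq:sturm} shows that a sign change occurs among $Q_{n-1}(x),\dots,Q_{n+2}(x)$. This can happen only for finitely many $n$.
\end{proof}

\begin{theorem}\label{th:mono}
Let $f$ be real with a positive radius of convergence, and let $q_m^{(n)}>0$ for all large $n$. For every $x>0$, the Pad\'e approximants $\pi_n(x)$ of row $m-1$ are finite and strictly monotone from some index on, which may depend on $x$. They increase if $h_n>0$ and decrease if $h_n<0$. Moreover:
\begin{itemize}
\item[(a)] if $x<R$ and $x$ is not a pole of $f$, then $\pi_n(x)\to f(x)$;
\item[(b)] if $x>R$, then $|\pi_n(x)|\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The monotonicity follows from \eqref{eq:tel} and Lemma~\ref{le:sturm}.

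For (a), we have $\Omega(x)\ne0$. Lemma~\ref{le:peak} with $r_0=x$ and the second identity in \eqref{eq:bez} give
\[
|A_n|\le C\big(|Q_n(x)|+|Q_{n+1}(x)|\big)|A_n|
\]
for infinitely many $n$. So $|Q_k(x)|$ is bounded away from zero along a subsequence. Along it, $f(x)-\pi_k(x)=x^kE_k(x)/Q_k(x)\to0$ by \eqref{eq:tail}. By monotonicity, the whole sequence converges to $f(x)$.

For (b), the increments \eqref{eq:tel} are at least $|A_n|x^n\max(1,x)^{-2d}$ in modulus. These numbers are unbounded by \eqref{eq:gon}.
\end{proof}

\section{Singular points located by a column}\label{sec:main}

In Subsections~\ref{sub:loc} and \ref{sub:ind} we assume that $R=1$ and that $z=1$ is regular. No reality or sign condition is used there. We show that an estimate like that of Lemma~\ref{le:peak} holds in a full neighborhood of $z=1$. Subsection~\ref{sub:proof} combines it with Theorem~\ref{th:mono}.

\subsection{Estimates near a regular point}\label{sub:loc}

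Let $S(a)$ be the square $|\re w|\le a$, $|\im w|\le a$. Fix $0<\delta\le1/8$ such that $\exp S(2\delta)$ lies in a disk around $1$ where $f$ is holomorphic and $\Omega$ has no zeros. The functions $E_n=z^{-n}(Q_nf-P_n)$ are holomorphic in that disk. We begin with a crude bound.

\begin{lemma}\label{le:crude}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that $|E_n|\le C_\varepsilon e^{\varepsilon n}$ on $\exp S(2\delta)$ for all $n\ge n_0$.
\end{lemma}

\begin{proof}
It is enough to bound $\Omega E_n$. Where $|z|\le e^{-\varepsilon}$, use \eqref{eq:tail} with $r=e^{-\varepsilon/2}$. At the other points, write $\Omega E_n=z^{-n}Q_ng-z^{-n}\Omega P_n$. The first term is at most $Ce^{\varepsilon n}$ in modulus. By \eqref{eq:split}, the second is at most
\[
C\sum_{k<n}e^{\varepsilon k}e^{\varepsilon(n-k)}=Cne^{\varepsilon n}.
\]
Since $\varepsilon$ is arbitrary, the claim follows.
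\end{proof}

Next we select indices at which $|A_n|$ is nearly a local maximum.

\begin{lemma}\label{le:gauss}
There are an infinite set of integers $N$ and indices $n=n(N)$ such that $n/N\to1$, $|A_n|^{1/n}\to1$ and
\begin{equation}\label{eq:gauss}
|A_{n+j}|\le|A_n|\exp\big(\sigma j+j^2/N\big)\quad\text{for } n+j\ge n_0,
\end{equation}
where $\sigma=2(n-N)/N\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:gon}, we can let $N\to\infty$ in such a way that $|A_N|^{1/N}\to1$. Also $|A_k|\le C_\varepsilon e^{\varepsilon k}$ for every $\varepsilon>0$. Let $n$ maximize $|A_k|\exp(-(k-N)^2/N)$ over $k\ge n_0$. Comparison with $k=n+j$ gives \eqref{eq:gauss}. Comparison with $k=N$ gives $|A_n|\ge|A_N|$ and $(n-N)^2/N\le\varepsilon n+o(N)$ for every $\varepsilon>0$. Hence $n-N=o(N)$ and $|A_n|^{1/n}\to1$.
\end{proof}

Take $N$ in this set, so large that $|\sigma|\le\delta/4$ and $n-N/2\ge n_0$. For $|j|\le N/2$ put
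\[
U_j(w)=Q_{n+j}(e^{w-\sigma}),\quad
F_j(w)=\frac{e^{-\sigma j}}{A_n}E_{n+j}(e^{w-\sigma}),\quad
a_j=\frac{e^{-\sigma j}}{A_n}A_{n+j}.
\]
By Lemmas~\ref{le:crude} and \ref{le:gauss}, on $S(\delta)$ and uniformly in $j$,
\begin{equation}\label{eq:data}
|U_j|\le2^d,\qquad |F_j|\le e^{o(N)},\qquad |a_j|\le e^{j^2/N}.
\end{equation}
The following lemma compares two remainders that are $J$ steps apart.

\begin{lemma}\label{le:B}
Let $J\ge2$, and let $i$ and $k=i+J$ lie in $[-N/2,N/2]$. Then, on $S(\delta)$,
\[
\big|U_kF_i-e^{Jw}U_iF_k\big|\le CJ^{6d+1}\max\big(1,e^{J\re w}\big)\max_{i\le j<k}|a_j|,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $B=U_kF_i-e^{Jw}U_iF_k$ and $z=e^{w-\sigma}$. By \eqref{eq:pade}, $B$ is a constant multiple of
\[
z^{-n-i}\big(Q_{n+i}P_{n+k}-Q_{n+k}P_{n+i}\big).
\]
So $B$ is a polynomial in $e^w$ of degree less than $J$. Summing \eqref{eq:tel} gives, for all $w$ at which no denominator vanishes,
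\[
B(w)=U_iU_k\sum_{l=0}^{J-1}\frac{a_{i+l}e^{lw}}{U_{i+l}U_{i+l+1}} .
\]
The interval $[e^{-\sigma},e^{-\sigma+1/J}]$ lies in $(0,2]$ and has length at least $1/(2J)$. By Lemma~\ref{le:pol}(a), there is $u\in[0,1/J]$ such that $|U_{i+l}|\ge C^{-1}J^{-3d}$ on the line $\re w=u$ for $0\le l\le J$. On that line,
\[
|B|\le M:=CJ^{6d+1}\max_{i\le j<k}|a_j| .
\]
The maximum principle in the variable $e^w$ gives $|B|\le M$ for $\re w\le u$. In the variable $e^{-w}$, it gives $|e^{-Jw}B|\le M$ for $\re w\ge u$. Since $u\ge0$, the claim follows.
\end{proof}

\subsection{Uniform bounds for the remainders}\label{sub:ind}

We now improve the bound $e^{o(N)}$ in \eqref{eq:data} to a constant, by halving the range of $j$ repeatedly and shrinking the square a little each time.

\begin{proposition}\label{pr:normal}
Let $R=1$ and let $z=1$ be regular. There are a disk $\Delta$ centered at $1$ and an infinite sequence of indices $n$, with $|A_n|^{1/n}\to1$, along which $E_n/A_n$ and $E_{n+1}/A_n$ are uniformly bounded on $\Delta$.
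\end{proposition}

\begin{proof}
\textbf{Step 1: choice of the scales.} For $J$ a power of two, put
\[
\ell(J)=J^2/N+\sqrt J,\qquad t(J)=25\,\ell(J)/J .
\]
Let $C_*$ be the constant in \eqref{eq:off} below, which depends only on $d$. Choose a power of two $J_0\ge2$ and a number $\eta>0$, both independent of $N$, such that
\[
C_*J^{7d+1}\le e^{4\sqrt J}\quad(J\ge J_0),\qquad
125\big(2\eta+4J_0^{-1/2}\big)\le\delta/2 .
\]
Let $N$ be large, and let $J_1$ be the largest power of two not exceeding $\eta N$. Define $\delta_{J_1}=\delta$ and $\delta_J=\delta_{2J}-5t(J)$ for $J=J_1/2,J_1/4,\dots,J_0$. The sum of all the numbers $5t(J)$ is at most $\delta/2$, so $\delta_J\ge\delta/2$. We claim that, for $J=J_1,J_1/2,\dots,J_0$,
\begin{equation}\label{eq:claim}
|F_j|\le e^{6\ell(J)}\quad\text{on } S(\delta_J),\qquad |j|\le J .
\end{equation}
For $J=J_1$ and large $N$ this follows from \eqref{eq:data}, because $\ell(J_1)\ge\eta^2N/4$.

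Assume \eqref{eq:claim} for $2J$. Write $\ell=\ell(J)$ and $t=t(J)$, and let $|j|\le J$. Since $\ell(2J)\le4\ell$ and $\ell\ge1$, we have
\begin{equation}\label{eq:hyp}
|F_i|\le e^{24\ell}\ \text{ on } S(\delta_{2J})\ \text{ for } |i|\le2J,\qquad Jt-1\ge24\ell .
\end{equation}

\textbf{Step 2: points away from the imaginary axis.} Let $w\in S(\delta_{2J})$. If $\re w\le-t+1/J$, apply Lemma~\ref{le:B} with $(i,k)=(j,j+J)$. By \eqref{eq:data} and \eqref{eq:hyp},
\[
|U_{j+J}F_j|\le CJ^{6d+1}e^{4J^2/N}+2^de^{-Jt+1}e^{24\ell}\le C'J^{6d+1}e^{4J^2/N}.
\]
If $\re w\ge t-1/J$, apply Lemma~\ref{le:B} with $(i,k)=(j-J,j)$ and divide by $e^{Jw}$. This gives the same bound for $|U_{j-J}F_j|$.

Now let $w_0\in S(\delta_{2J}-t)$ with $|\re w_0|\ge t$. Since $1/J\le t$, one of these two bounds holds throughout the disk $|w-w_0|\le1/J$. The image of this disk under $z=e^{w-\sigma}$ lies in $|z|\le2$ and contains the disk of radius $1/(4J)$ around $e^{w_0-\sigma}$. Lemma~\ref{le:pol}(b) therefore yields
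\begin{equation}\label{eq:off}
|F_j(w_0)|\le C_*J^{7d+1}e^{4J^2/N}\le e^{4\ell}.
\end{equation}

\textbf{Step 3: points near the imaginary axis.} Let $w_0=u_0+\ii v_0\in S(\delta_J)$ with $|u_0|<t$. The rectangle
\[
|\re w|\le t,\qquad|\im w-v_0|\le4t
\]
lies in $S(\delta_{2J}-t)$. On it consider
\[
\Phi(w)=F_j(w)\exp\Big(\frac{5\ell}{4t^2}(w-\ii v_0)^2\Big).
\]
On the vertical sides, \eqref{eq:off} gives $|\Phi|\le e^{4\ell+5\ell/4}$. On the horizontal sides, \eqref{eq:hyp} gives $|\Phi|\le e^{24\ell+5\ell/4-20\ell}$. Both bounds equal $e^{21\ell/4}$. Hence
\[
|F_j(w_0)|\le|\Phi(w_0)|\le e^{6\ell}.
\]
Together with \eqref{eq:off}, this proves \eqref{eq:claim} for $J$.

\textbf{Step 4: the last scale.} For $N\ge J_0^2$, \eqref{eq:claim} with $J=J_0$ gives
\[
|F_0|,\ |F_1|\le\exp\big(6+6\sqrt{J_0}\big)\qquad\text{on } S(\delta/2).
\]
Since $|\sigma|\le\delta/4$, we may take for $\Delta$ any disk centered at $1$ and contained in $\exp S(\delta/4)$.
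\end{proof}

\subsection{The converse of Rutishauser's theorem}\label{sub:proof}

\begin{theorem}\label{th:main}
Let $f$ be a power series with real coefficients and positive radius of convergence, and let $m\ge1$. Suppose that, for some $s\in\{1,-1\}$, the entry $q_m^{(n)}$ exists and has sign $s$ for all large $n$. Then
\[
\liminf_{n\to\infty}|q_m^{(n)}|\le\frac1{R_{m-1}}\le\limsup_{n\to\infty}|q_m^{(n)}| .
\]
If $R_{m-1}<\infty$, and in particular if the lower limit is positive, then $z=sR_{m-1}$ is a singular point of $f$.
\end{theorem}

\begin{proof}
The inequalities are contained in Theorem~\ref{th:rad}. Let $R<\infty$. Replacing $f(z)$ by $f(sRz)$ multiplies the column by $sR$, so we may assume that $s=1$ and $R=1$. Replacing $f$ by $-f$ changes the sign of $h_n$ and leaves the column unchanged, so we may assume that $A_n>0$ for large $n$.Suppose that $z=1$ is regular. Take the disk $\Delta$ and the indices of Proposition~\ref{pr:normal}. We may assume that $\Delta$ has radius less than $1$ and that $f$ is holomorphic in $\Delta$. By Montel's theorem, along a subsequence,
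\[
Q_n\to Q,\qquad Q_{n+1}\to Q^*,\qquad E_n/A_n\to E,\qquad E_{n+1}/A_n\to E^* .
\]
Here $Q$ and $Q^*$ are normalized polynomials, $E$ and $E^*$ are holomorphic in $\Delta$, and all four are real on $\Delta\cap\mathbb R$. By \eqref{eq:bez},
\begin{equation}\label{eq:limit}
Q^*E-zQE^*=1\qquad\text{in }\Delta .
\end{equation}

Put $G=E/Q$ and $G^*=zE^*/Q^*$. Let $x\in\Delta$ be real, with $x\ne1$ and $Q(x)Q^*(x)\ne0$. By Lemma~\ref{le:sturm}, $0<Q(x)Q^*(x)\le4^d$. So \eqref{eq:limit} gives
\begin{equation}\label{eq:gap}
G(x)-G^*(x)\ge4^{-d}.
\end{equation}
By \eqref{eq:pade}, along the same subsequence,
\[
G(x)=\lim\frac{f(x)-\pi_n(x)}{A_nx^n},\qquad
G^*(x)=\lim\frac{f(x)-\pi_{n+1}(x)}{A_nx^n}.
\]

If $x<1$, then $\pi_k(x)$ eventually increases to $f(x)$, by Theorem~\ref{th:mono}. Hence $G^*(x)\ge0$, and \eqref{eq:gap} gives $G(x)\ge4^{-d}$.

If $x>1$, then $\pi_k(x)$ is eventually increasing, so $f(x)-\pi_n(x)$ is eventually bounded above. Also $A_nx^n\to\infty$, because $A_n^{1/n}\to1$. Hence $G(x)\le0$, and \eqref{eq:gap} gives $G^*(x)\le-4^{-d}$.

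Thus neither $G$ nor $G^*$ has a finite limit at $z=1$. Since $E$ and $E^*$ are holomorphic there, $Q(1)=Q^*(1)=0$. This contradicts \eqref{eq:limit} at $z=1$.
\end{proof}

For convergent columns we obtain the analogue of Fabry's ratio theorem.

\begin{corollary}\label{co:fabry}
Let $f$ be real with a positive radius of convergence, and suppose that column $m$ exists and $q_m^{(n)}\to q\in\mathbb R$. If $q\ne0$, then $R_{m-1}=1/|q|$ and $1/q$ is a singular point of $f$. If $q=0$, then $f$ is meromorphic in $\mathbb C$ with at most $m-1$ poles.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} in the first case and Theorem~\ref{th:rad} in the second.
\end{proof}

\section{Applications and examples}\label{sec:app}

We apply Theorem~\ref{th:main} to poles and zeros (Subsection~\ref{sub:poles}) and to computed tables (Subsection~\ref{sub:round}). The last two subsections give exact examples that mark its scope.

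\subsection{Poles of meromorphic functions and zeros of polynomials}\label{sub:poles}

The direct theorem requires the $m$-th pole to be separated in modulus from its neighbors. The converse does not.

\begin{corollary}\label{co:poles}
Let $f$ be real, holomorphic at $0$ and meromorphic in a disk centered at $0$. Suppose that it has at least $m$ poles there, listed with multiplicity so that $|z_1|\le|z_2|\le\cdots$. If $q_m^{(n)}$ has sign $s$ for all large $n$, then $s|z_m|$ is a pole of $f$.
\end{corollary}

\begin{proof}
Here $R_{m-1}=|z_m|$, and every singular point of that modulus is a pole.
\end{proof}

Zeros of a real polynomial $p$ with $p(0)\ne0$ are found from the {\tt qd} table of $1/p$, usually computed in progressive form \cite{Hen,DBJC}. By Corollary~\ref{co:poles}, every eventually one-signed column with $m\le\deg p$ reveals a real zero of that sign, however many zeros share its modulus.

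\subsection{Error bounds from a computed column}\label{sub:round}

A computed column will not in general converge exactly. Signs, on the other hand, survive every relative error smaller than $1$.

\begin{corollary}\label{co:round}
Let $f$ be real with a positive radius of convergence, and let column $m$ exist. Suppose that the computed entries satisfy
\[
|\widehat q_m^{(n)}-q_m^{(n)}|\le\varepsilon|q_m^{(n)}|,\qquad \alpha\le\widehat q_m^{(n)}\le\beta
\]
for all large $n$, where $\varepsilon<1$ and $\alpha>0$. Then $R_{m-1}$ is a singular point of $f$ and
\[
\frac{1-\varepsilon}{\beta}\le R_{m-1}\le\frac{1+\varepsilon}{\alpha}.
\]
\end{corollary}

\begin{proof}
The exact entries lie in $[\alpha/(1+\varepsilon),\beta/(1-\varepsilon)]$, so Theorem~\ref{th:main} applies.
\end{proof}

Relative error bounds of this form are given in \cite{DBJC}. Their condition numbers can grow with $n$, so the working precision may have to grow as well. The hypotheses concern all large $n$. This is unavoidable, since every finite table is also part of the table of a polynomial.

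\subsection{Two real examples}\label{sub:real}

The function
\[
f(z)=\frac{3-z+2z^2-z^3}{1-z^4}
\]
has simple poles at $\pm1$ and $\pm\ii$, so the direct theorem applies to none of its columns. Its table has period $4$ in $n$ and is shown in Table~\ref{tab:ex}.

\begin{table}[ht]
\centering
\caption{One period of the first two $q$-columns.}\label{tab:ex}
\begin{tabular}{c|cccc}\hline
$n \bmod 4$ & $0$ & $1$ & $2$ & $3$\\\hline
$c_n$ & $3$ & $-1$ & $2$ & $-1$\\
$H_2^{(n)}$ & $5$ & $-3$ & $5$ & $-8$\\
$q_1^{(n)}$ & $-1/3$ & $-2$ & $-1/2$ & $-3$\\
$q_2^{(n)}$ & $9/5$ & $5/6$ & $16/5$ & $5/24$\\\hline
\end{tabular}
\end{table}

No pole of rows $1$ or $2$ of the Pad\'e table converges. In row $1$ the pole is $1/q_1^{(n)}$. In row $2$ the denominators $5+z-3z^2$ and $-3+z+5z^2$ both recur, and they have no common zero. Nevertheless, Theorem~\ref{th:rad} gives $R_0=R_1=1$, because $h_n$ is periodic for $m=1,2$. Theorem~\ref{th:main} then finds the pole $-1$ from the first column and the pole $1$ from the second.

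The singular point need not be a pole. For $f(z)=-z^{-1}\log(1-z)$, Cauchy's determinant gives
\[
q_m^{(n)}=\frac{(n+m)^2}{(n+2m-1)(n+2m)}\longrightarrow1,
\]
and every column locates the same branch point.

\subsection{A counterexample with complex coefficients}\label{sub:complex}

For $m=1$ the reality assumption is immaterial, because positive ratios make the coefficients eventually real up to a common factor. For $m=2$ it is essential.

\begin{proposition}\label{pr:complex}
There is a rational function $f$ with complex coefficients such that $q_2^{(n)}>0$ for all $n$ and $R_1=1$, but $f$ is holomorphic at every point of $[0,\infty)$.
\end{proposition}

\begin{proof}
Let $\psi=2\pi/5$ and $\chi=7\pi/10$, so that $\psi<\pi/2<\chi<2\psi<\pi$ and $2\chi-\psi=\pi$. For $k\in\mathbb Z$ put $c_k=\rho_ke^{\ii\theta_k}$, where $\rho_{k+8}=\rho_k>0$, $\theta_{k+8}=-\theta_k$ and
\[
(\theta_0,\dots,\theta_7)=(0,\ \psi,\ \chi,\ 0,\ -\psi,\ -\chi,\ 0,\ \pi/2).
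\]
With $\kappa_k=\rho_{k-1}\rho_{k+1}/\rho_k^2$ and $\omega_k=2\theta_k-\theta_{k-1}$, we have
\begin{equation}\label{eq:hc}
h_{k+1}=c_{k+1}-\frac{c_k^2}{c_{k-1}}
=\frac{\rho_k^2}{\rho_{k-1}}\big(\kappa_ke^{\ii\theta_{k+1}}-e^{\ii\omega_k}\big),
\end{equation}
where
\[
(\omega_0,\dots,\omega_7)=(\pi/2,\ 2\psi,\ \pi,\ -\chi,\ -2\psi,\ -\pi,\ \chi,\ \pi).
\]

For $k=2,5,7$, the last factor in \eqref{eq:hc} is $\kappa_k+1>0$. For $k=0,1,3,4,6$, the angle $\theta_{k+1}$ lies strictly between $0$ and $\omega_k\in(-\pi,\pi)$. For these $k$ we require
\begin{equation}\label{eq:kappa}
\kappa_k=\sin\omega_k/\sin\theta_{k+1}.
\end{equation}
The last factor is then $\sin(\omega_k-\theta_{k+1})/\sin\theta_{k+1}>0$. Since $c_{k+8}=\overline{c_k}$, all the $h_k$ are positive and periodic. Therefore $q_2^{(n)}>0$ for all $n$, and $R_1=1$ by Theorem~\ref{th:rad}.

Conditions \eqref{eq:kappa} prescribe the second differences of $\log\rho_k$ except at $k\equiv2,5,7\pmod 8$. So $\rho_2,\rho_5,\rho_7$ may be chosen freely, and the other values of $\log\rho_k$ are given by linear interpolation plus fixed constants. Take $\rho_2=e^{-\tau}$, $\rho_5=1$ and $\rho_7=e^\tau$. Up to additive constants independent of $\tau$,
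\[
(\log\rho_0,\dots,\log\rho_7)=\tau\,\big(\tfrac13,-\tfrac13,-1,-\tfrac23,-\tfrac13,0,\tfrac12,1\big).
\]
Consider the sum over a period,
\[
\sum_{k=0}^{15}c_k=2\sum_{k=0}^7\rho_k\cos\theta_k .
\]
As $\tau\to-\infty$ the term $k=2$ dominates, and it is negative. As $\tau\to+\infty$ the term $k=6$ dominates, because $\cos\theta_7=0$, and it is positive. Hence the sum vanishes for some $\tau$. For that value,
\[
f(z)=(1-z^{16})^{-1}\sum_{k=0}^{15}c_kz^k
\]
has no pole at $z=1$, nor at any other point of $[0,\infty)$.
\end{proof}

\section{Conclusions}

For a real power series with positive radius of convergence, an eventually one-signed $q$-column locates a real singular point whenever the corresponding radius of meromorphy is finite. The lower and upper limits of the column enclose the reciprocal of that point. This justifies reading a singularity from the limiting behavior of a single column, with no prior knowledge of the singularities and no information from the rest of the table. The sign theorem does not extend to complex coefficients. We have not decided whether Corollary~\ref{co:fabry} does, since the column in Proposition~\ref{pr:complex} is only shown to be positive and periodic.

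\end{document}
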